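# Examples of Sublinear Convergence for a Nested Conjugate Gradient Method in Bilinear Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested conjugate gradient (CG) method of Glowinski, Song, Yuan and Yue for controlling an advection-reaction-diffusion equation by a divergence-free velocity. The method combines Fletcher–Reeves directions with a stepsize obtained by linearizing the state. We show that it need not converge linearly, even to a unique and nondegenerate optimal control. For every $\gamma>1/2$ and $\zeta>0$, we give a problem on the unit square, with data made of two sine modes, for which the error after $k$ iterations from the zero control lies between constant multiples of $k^{-\gamma-\zeta}$ and $k^{-\gamma+\zeta}$. The exponent $\gamma$ is an explicit function of the size of the target. The result concerns the undiscretized method, with exact inner solves and no restarts. The proof identifies a quantity that exact line searches conserve on quadratic functionals, and shows that the linearized stepsize makes it grow linearly in our examples.

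## 1. Introduction

### 1.1. Background and Motivation

Glowinski, Song, Yuan and Yue [6] studied how to steer an advection-reaction-diffusion system by an incompressible flow, and designed a nested CG method for this purpose. Its outer iteration uses the directions of Fletcher and Reeves [5], and its inner iteration projects the gradient onto the divergence-free fields. Line searches are expensive here, so the stepsize is computed in closed form from the linearized state equation. The method performs well in the experiments of [6], where no convergence rate is asserted. Later work on velocity control includes structure-preserving schemes [7] and finite element error estimates [15].

One would expect at least linear convergence near a nondegenerate minimizer. The classical counterexamples to superlinear convergence of CG methods [3, 11] still converge linearly. Powell [12] observed that the Fletcher–Reeves method may keep taking short steps once its direction is nearly orthogonal to the gradient. Convergence theorems are available under strong Wolfe line searches [1] and for suitable closed-form stepsizes [8, 13]. For exact line searches on smooth strongly convex functions, Das Gupta, Freund, Sun and Taylor [4] obtained non-asymptotic bounds and computed worst cases for up to four iterations.

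None of these results determines the rate of the method in [6]. We show that its stepsize can itself drive the iteration ever deeper into the situation described by Powell, so that the rate is only algebraic.

### 1.2. Model

Let $\Omega=(0,1)^2$, $Q=\Omega\times(0,T)$, and
$$\psi_1=2\sin\pi x_1\sin2\pi x_2,\qquad \psi_2=2\sin2\pi x_1\sin\pi x_2 .$$
These functions are an orthonormal basis of the kernel of $A=-\nabla^2-5\pi^2$. Here and below, all equations carry homogeneous Dirichlet conditions. Given $\alpha>0$, $0<c<1$ and $s\in\mathbb R$, we minimize
$$J(v)=\frac12\iint_Q|v|^2\,dxdt+\frac\alpha2\int_\Omega|y_v(T)-y_T|^2dx,\qquad y_T=c\psi_1+s\psi_2, \tag{BCP}$$
over $\mathcal U=\{v\in L^2(Q)^2:\nabla\cdot v=0\}$, where
$$\partial_ty_v+Ay_v+v\cdot\nabla y_v=0,\qquad y_v(0)=\psi_1. \tag{1.1}$$
This is the problem of [6] with $\nu=1$, $f=g=0$, $\alpha_1=0$ and $a_0=-5\pi^2$. The value of $a_0$ is only a normalization. For any other value, multiplying the target by $e^{-(a_0+5\pi^2)T}$ and the weight by $e^{2(a_0+5\pi^2)T}$ gives the same functional and the same iterates.

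We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ for those of $L^2(\Omega)$. If $\Pi$ is the orthogonal projection onto $\mathcal U$, the gradient is $DJ(v)=v-\Pi(p_v\nabla y_v)$, where
$$-\partial_tp_v+Ap_v-v\cdot\nabla p_v=0,\qquad p_v(T)=\alpha(y_v(T)-y_T).$$
The stepsize uses the quadratic form $G_v(w)=\|w\|^2+\alpha|z(T)|_2^2$, where
$$\partial_tz+Az+v\cdot\nabla z=-w\cdot\nabla y_v,\qquad z(0)=0. \tag{1.2}$$
With $g^k=DJ(u^k)$ and $w^0=g^0$, the method of [6, Section 3.4] with exact inner solves is
$$u^{k+1}=u^k-\hat\rho_kw^k,\qquad \hat\rho_k=\frac{(g^k,w^k)}{G_{u^k}(w^k)},\qquad w^{k+1}=g^{k+1}+\frac{\|g^{k+1}\|^2}{\|g^k\|^2}w^k. \tag{1.3}$$

### 1.3. Difficulties and Goals

Our goal is the following result, stated fully in Theorem 4.1. Fix $2/5<c<1$ and $\zeta>0$. Take $\alpha$ small, $\alpha T$ large, and then $s\ne0$ small. Then (BCP) has a unique solution $u$, and the iterates started from $u^0=0$ satisfy
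$$M^{-1}k^{-\gamma-\zeta}\le\|u^k-u\|\le Mk^{-\gamma+\zeta}\quad(k\ge1),\qquad \gamma=\frac{2+c}{8(1-c)}, \tag{1.4}$$
for some $M$. For instance, $c=1/2$ gives $\gamma=5/8$.

#### 1.3.1. Difficulties in the Control Problem

The method works in $L^2(Q)$, and small drifts in this space are not small perturbations in parabolic regularity theory. We therefore avoid any use of $L^2$-continuity of the Hessian. A quadratic remainder estimate at the optimal control turns out to be enough.

#### 1.3.2. Difficulties in the Iteration

Once the data are fixed, we cannot choose the stepsizes or the first direction, and we must follow an infinite-dimensional nonlinear iteration for all $k$. In our examples the Hessian has one large eigenvalue on the relevant subspace. The stepsize is too short by a factor close to $c$ along its eigenvector, and almost exact in the orthogonal directions. We use telescoping identities to show that the effect of this mismatch accumulates with a definite sign.

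### 1.4. Organization

Section 2 analyzes (BCP) near its solution. Section 3 determines the rate of (1.3) under abstract assumptions, and Section 4 verifies these assumptions for (BCP). Section 5 concludes.

## 2. The optimal control and the Hessian

This section shows that (BCP) has a unique solution and compares the Hessian with $G_v$. We assume $\alpha\le1$ and $|s|\le1$. Constants $C$ are absolute, while $C_T$ may depend on $T$.

### 2.1. Preliminaries

The space $\mathcal U_6=\mathcal U\cap L^6(Q)^2$ is dense in $\mathcal U$, by dilation and mollification. Reflection across the sides of $\Omega$ turns our boundary value problems into periodic ones, so two classical facts apply.

- The projection $\Pi$, whose kernel is $\nabla L^2(0,T;H^1_0(\Omega))$, is bounded in $L^6$.
- A heat equation with drift and source in $L^6(Q)$, and with initial value in the corresponding trace space, is uniquely solvable in $W^{2,1}_6(Q)$. This space embeds compactly in $C([0,T];C^1(\overline\Omega))$. See [9, Theorem IV.9.1 and Lemma II.3.3].

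Hence $y_v,p_v\in W^{2,1}_6$ and $DJ(v)\in\mathcal U_6$ depend smoothly on $(v,s)\in\mathcal U_6\times\mathbb R$.

We also need bounds that are independent of the drift. Put
$$[z]=\max_t|z(t)|_2+\|\nabla z\|+\|z\|_{L^4(Q)}.$$
If $v\in\mathcal U_6$ and $\partial_tz+Az+v\cdot\nabla z=F_0+\nabla\cdot F_1$, the energy estimate and Ladyzhenskaya's inequality give
$$[z]\le C_T\big(|z(0)|_2+\|F_0\|_{L^{4/3}(Q)}+\|F_1\|\big). \tag{2.1}$$
The same holds backward in time. Together with the maximum principle, this yields
$$\|y_v\|_\infty+\|p_v\|_\infty\le C_T,\qquad [y_v-y_{v'}]+[p_v-p_{v'}]\le C_T\|v-v'\|. \tag{2.2}$$
In particular, $y_v$ extends continuously to $v\in\mathcal U$ as the bounded weak solution of (1.1), and $J$ is continuous on $\mathcal U$. Nash's argument [10], in which a divergence-free drift drops out (see also [2]), gives
$$\|y_v(t+1)\|_{L^\infty(\Omega)}\le C|y_v(t)|_2. \tag{2.3}$$

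Call a function or vector field *odd* if it changes sign under $x\mapsto(1-x_1,1-x_2)$. Let $\mathcal V$ be the space of odd fields in $\mathcal U$, and let $\mathcal V_6=\mathcal V\cap\mathcal U_6$. Since $\psi_1$ and $\psi_2$ are odd, $DJ$ maps $\mathcal V_6$ into itself. Thus the iterates from $u^0=0$ stay in $\mathcal V_6$.

The odd eigenfunctions of $-\nabla^2$ orthogonal to $\psi_1,\psi_2$ have eigenvalues at least $13\pi^2$. If $z$ is odd and $z^\perp$ is its component orthogonal to $\psi_1,\psi_2$, then
$$\tfrac8{13}|\nabla z^\perp|_2^2\le\langle Az,z\rangle\le|\nabla z^\perp|_2^2. \tag{2.4}$$

The Hessian at $u\in\mathcal U_6$ is
$$Hw=w-\Pi(q\nabla y_u+p_u\nabla z), \tag{2.5}$$
where $z$ solves (1.2) with $v=u$, and
$$-\partial_tq+Aq-u\cdot\nabla q=w\cdot\nabla p_u,\qquad q(T)=\alpha z(T).$$
By (2.1), $H$ extends to a bounded self-adjoint operator on $\mathcal U$. It leaves $\mathcal V$ invariant when $u$ is odd. We write $H_0$ for the Hessian at $u=0$, $s=0$.

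**Lemma 2.1.** *As $(u,s)\to0$ in $\mathcal U_6\times\mathbb R$, $H\to H_0$ in the operator norm of $\mathcal U$. Moreover, there is $\Lambda=\Lambda(T)$ such that, for $(u,s)$ near $0$,*
$$\|DJ(u+w)-DJ(u)-Hw\|\le\Lambda\|w\|^2\qquad\forall w\in\mathcal U_6. \tag{2.6}$$

*Proof.* Let $z_0,q_0$ correspond to $(u,s)=0$. The function $z-z_0$ solves the equation with drift $u$ and source $-w\cdot\nabla(y_u-\psi_1)-\nabla\cdot(uz_0)$. Therefore
$$[z-z_0]\le C_T\big(\|\nabla(y_u-\psi_1)\|_\infty+\|u\|_{L^4}\big)\|w\|.$$
The difference $q-q_0$ is estimated in the same way. Since $y_u$, $p_u$ and their gradients converge uniformly, the first claim follows from (2.5).

For small $\|u\|_{L^4}$, the drift can be absorbed in the $W^{2,1}_2$ estimate for the heat equation, because $W_2^{2,1}$ controls the gradient in $L^4(Q)$. Applying this first to $z$ and then to $q$, whose final value lies in $H_0^1$, we obtain
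$$\|\nabla z\|_{L^4}+\|\nabla q\|_{L^4}\le C_T\|w\|.$$
Let $v=u+w$, $\bar y=y_v-y_u-z$ and $\bar p=p_v-p_u-q$. These solve the forward and backward equations with drift $v$ and sources $-w\cdot\nabla z$ and $w\cdot\nabla q$, with $\bar y(0)=0$ and $\bar p(T)=\alpha\bar y(T)$. By (2.1), $[\bar y]+[\bar p]\le C_T\|w\|^2$. The vector in (2.6) equals
$$-\Pi\big(\bar p\,\nabla y_u+p_v\nabla\bar y+(p_v-p_u)\nabla z\big).$$
By these estimates and (2.2), each term has norm at most $C_T\|w\|^2$. ∎

### 2.2. Uniqueness of the Optimal Control

**Lemma 2.2.** *Let $\alpha$ be smaller than a suitable absolute constant. For all sufficiently small $s$, there is $u_s\in\mathcal V_6$ with $\|u_s\|_{L^6}=O(|s|)$ and*
$$J(v)\ge J(u_s)+\tfrac18\|v-u_s\|^2\qquad\forall v\in\mathcal U. \tag{2.7}$$

*Proof.* By density, it suffices to consider $v\in\mathcal U_6$. We first show that
$$|y_v(T)|_2^2\ge1-C\|v\|^2. \tag{2.8}$$
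Split $y_v=y^-+y^+$ according to the nonpositive and positive eigenvalues of $A$. The first part lies in a three-dimensional space. Hence $b=\langle v\cdot\nabla y^-,y^+\rangle$ satisfies $|b|\le Cm|v|_2|y^+|_2$, where $m=\max_t|y^-|_2\ge1$. Testing (1.1) with $y^\pm$ gives
$$\tfrac12\tfrac d{dt}|y^+|_2^2+3\pi^2|y^+|_2^2\le|b|,\qquad \tfrac12\tfrac d{dt}|y^-|_2^2\ge-|b|.$$
The first inequality yields $\|y^+\|\le Cm\|v\|$, and so $\int_0^T|b|\,dt\le Cm^2\|v\|^2$. Integrating the second from a time at which $m$ is attained gives $|y_v(T)|_2^2\ge m^2(1-C\|v\|^2)$. This implies (2.8).

Write $J_0$ for the functional with $s=0$. Expanding the square shows that
$$J_0(v)-J_0(0)=\tfrac12\|v\|^2+\tfrac{\alpha c}2|y_v(T)-\psi_1|_2^2+\tfrac{\alpha(1-c)}2\big(|y_v(T)|_2^2-1\big). \tag{2.9}$$
For small $\alpha$, this is at least $\frac14\|v\|^2$. Thus $DJ_0(0)=0$ and $H_0\ge\frac12I$.

On $\mathcal V_6$, the operator $H_0$ is injective and $H_0-I$ is compact. The implicit function theorem gives $u_s=O(|s|)$ in $\mathcal V_6$ with $DJ(u_s)=0$. For small $s$, its Hessian is at least $\frac13I$ on $\mathcal U$. Hence (2.6) proves (2.7) when $\|v-u_s\|\le1/(8\Lambda)$, and in particular $J(u_s)\le J(0)$. For the remaining $v$, (2.2) and (2.9) give
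$$J(v)-J(0)\ge\tfrac14\|v\|^2-C_T|s|\|v\|\ge\tfrac18\|v-u_s\|^2$$
when $s$ is small. ∎

### 2.3. Comparison of the Hessian with $G_v$

Consider the steady field
$$\ell=\tfrac12(\psi_1\nabla\psi_2-\psi_2\nabla\psi_1).$$
It is odd, nonzero and divergence-free, and $\ell=\Pi(\psi_1\nabla\psi_2)=-\Pi(\psi_2\nabla\psi_1)$. Note that $\|\ell\|^2=T|\ell|_2^2$.

**Lemma 2.3.** *There is $\varrho=\varrho(T)>0$ such that, for $v,w\in\mathcal V_6$ with $\|v\|\le2\varrho$,*
$$\big|G_v(w)-\|w\|^2-\alpha(\ell,w)^2\big|+\big|(H_0w,w)-\|w\|^2-\alpha c(\ell,w)^2\big|\le C\alpha\|w\|^2.$$

*Proof.* By (2.4), $|y_v(t)|_2\le1$. Then (2.3), with the maximum principle for $t\le1$, gives $\|y_v\|_\infty\le C$. Let $z$ solve (1.2), so that $[z]\le C_T\|w\|$. Testing with $z^\perp$ and using (2.4), we find
$$|z^\perp(T)|_2^2+\|\nabla z^\perp\|^2\le C\|y_vw+(z-z^\perp)v\|^2\le(C+C_T\|v\|^2)\|w\|^2.$$
Testing with $\psi_i$ gives $\langle z(T),\psi_i\rangle=(y_vw+zv,\nabla\psi_i)$. Up to an error $C_T\|v\|\|w\|$, this is $0$ for $i=1$ and $(\ell,w)$ for $i=2$. For small $\varrho$, the estimate for $G_v$ follows.

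The energy identity reads $|y_v(T)|_2^2-1=-2\int_0^T\langle A(y_v-\psi_1),y_v-\psi_1\rangle dt$. Inserting it into (2.9) gives, with $z$ computed at $v=0$,
$$(H_0w,w)=\|w\|^2+\alpha c|z(T)|_2^2-2\alpha(1-c)\int_0^T\langle Az,z\rangle\,dt.$$
The same bounds now prove the estimate for $H_0$. ∎

The first gradient will be a multiple of $\ell$, so we need the following fact.

**Lemma 2.4.** *The field $\ell$ is not an eigenvector of $H_0$.*

*Proof.* The function $F=-\ell\cdot\nabla\psi_1$ is a finite sum of odd sine modes, and its projection onto $\ker A$ is $|\ell|_2^2\psi_2$. At the origin $F=O(|x|^4)$, whereas $\psi_2\sim4\pi^2x_1x_2$. Hence $F\notin\ker A$.

Put $\alpha'=\alpha(1-c)$ and take $w=\ell$ in (2.5). Then $\partial_tz+Az=F$, $-\partial_tq+Aq=-\alpha'F$, and
$$\langle(H_0\ell)(t),\ell\rangle=|\ell|_2^2+\langle q-\alpha'z,F\rangle.$$
The kernel of $A$ contributes a constant. A mode with eigenvalue $\xi>0$ and coefficient $F_\xi$ contributes a constant plus
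$$\frac{F_\xi^2}{\xi}\Big(\alpha'e^{-\xi t}+\big(\alpha'+\alpha(1-e^{-\xi T})\big)e^{-\xi(T-t)}\Big).$$
The sum is strictly convex in $t$. Thus $H_0\ell$ is not steady and cannot be a multiple of $\ell$. ∎

## 3. Convergence rate of the conjugate gradient method

In this section we analyze (1.3) in a real Hilbert space. All iterates and gradients are assumed to lie in a linear subspace $\mathcal D$ that contains the minimizer $u$.

### 3.1. Assumptions and Notation

Fix $R>1$, and put $\lambda=1-1/R$ and $\gamma=\frac{2R+1}{8(R-1)}$. Let $\varepsilon,\bar\kappa,\varrho,\underline\eta>0$ and $\Lambda\ge0$. We assume the following.

**(A1)** $H$ is bounded and self-adjoint. Its spectrum consists of a simple eigenvalue $\kappa\in[1/\varepsilon,\bar\kappa]$ and a subset of $[1-\varepsilon,1+\varepsilon]$.

**(A2)** For $v,w\in\mathcal D$ with $\|v-u\|\le\varrho$,
$$\big|G_v(w)-R(Hw,w)+(R-1)\|w\|^2\big|\le\varepsilon\|w\|^2,\qquad\|DJ(v)-H(v-u)\|\le\Lambda\|v-u\|^2.$$

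**(A3)** The vector $h_0=H(u^0-u)$ is nonzero, and $\underline\eta\le1-\dfrac{(Hh_0,h_0)}{\kappa\|h_0\|^2}\le\varepsilon$.

Set $e_k=u^k-u$, $h_k=He_k$, $d_k=w^k/\|g^k\|^2$ and $d_{-1}=0$. Then (1.3) gives
$$d_k=d_{k-1}+\frac{g^k}{\|g^k\|^2},\qquad h_{k+1}=h_k-\tau_kHd_k,\qquad\tau_k=\frac{(g^k,d_k)}{G_{u^k}(d_k)}. \tag{3.1}$$
This normalization, and the recursion for $r_k$ below, are classical; see [1]. With $L=I-H/\kappa$, define
$$\begin{aligned}
&a_k=\|h_k\|^2,&&b_k=(Hd_k,d_k),&&E_k=(He_k,e_k),&&P_k=E_k\|d_k\|^2,\\
&r_k=1+(h_k,d_{k-1}),&&\mu_k=R-r_k,&&\sigma_k=\tau_kb_k,&&\theta_k=b_k/G_{u^k}(d_k),\\
&X_k=a_kb_k/\kappa,&&Y_k=a_kb_{k-1}/\kappa,&&U_k=(Hh_k,d_k)/\kappa,&&Z_k=(Hh_k,d_{k-1})/\kappa,\\
&\eta_k=\frac{(Lh_k,h_k)}{a_k},&&\omega_k=\frac{(LHd_k,d_k)}{b_k},&&S_k=\sum_{j=0}^k(\eta_j+\omega_j),&&W_k=\sum_{j=0}^k\omega_j^2.
\end{aligned}$$
We also use $m_k=(Lh_k,d_{k-1})=r_k-1-Z_k$, and set $\omega_{-1}=S_{-1}=0$. The central quantities are
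$$N_k=Y_k+Z_k,\qquad V_k=N_k-r_k^2+r_k-2\mu_km_k .$$
Both vanish at $k=0$. For a quadratic functional and exact line searches, $N_k$ is conserved. It is analogous to the Joachimsthal integral of billiards in an ellipse [14]. A very large value of $N_k$ means that $d_k$ is almost orthogonal to $h_k$.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $R$. The symbol $o(1)$ denotes a quantity bounded by a function of $(R,\varepsilon)$ that tends to zero with $\varepsilon$. Such bounds are uniform in $k$ and $\kappa$. We always take $\varepsilon$ small.

The numbers $\eta_k,\omega_k\in[0,1]$ measure the components orthogonal to the top eigenvector, which we denote by a prime. By (A1),
$$\begin{aligned}
&\|h_k'\|^2=(1+O(\varepsilon))a_k\eta_k,&&E_k/a_k=\kappa^{-1}+(1+O(\varepsilon))\eta_k,\\
&\|d_k'\|^2=(1+O(\varepsilon))b_k\omega_k,&&\|d_k\|^2/b_k=\kappa^{-1}+(1+O(\varepsilon))\omega_k.
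\end{aligned}\tag{3.2}$$
The Cauchy–Schwarz inequality gives $U_k^2\le X_k$ and $Z_k^2\le Y_k$. The primed components contribute $O(\sqrt{\varepsilon X_k\eta_k\omega_k})$ to $U_k$, and similarly for $Z_k$. Therefore
$$\begin{aligned}
U_k^2&=X_k\big[(1-\eta_k)(1-\omega_k)+o(1)(\eta_k+\omega_k)\big],\\
Z_k^2&=Y_k\big[(1-\eta_k)(1-\omega_{k-1})+o(1)(\eta_k+\omega_{k-1})\big].
\end{aligned}\tag{3.3}$$

To handle the nonlinearity, let $\delta>0$ be small in terms of $R,\varepsilon,\bar\kappa,\underline\eta$. We call the iteration *regular up to $n$* if, for $0\le k\le n$,
$$0<\|e_k\|\le\varrho,\qquad\Lambda\|e_k\|(1+\|h_k\|\|d_{k-1}\|)\le\delta,\qquad k\le\delta^{-1/2}(1+S_{k-1}). \tag{3.4}$$
We write $\doteq$ for equality up to an error $C(R,\bar\kappa)\delta$. For small $\delta$, each such error is at most $\varepsilon$, and their sum over the indices $j\le k$ is at most $\varepsilon(1+S_k)$.

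Lemmas 3.1–3.4 assume regularity up to $n$. In Theorem 3.5 we show that it holds for every $n$.

### 3.2. Basic Identities

**Lemma 3.1.** *For $k\le n$, we have $1-C\varepsilon\le r_{k+1}\le R+C\varepsilon$, $\frac1{2R}\le\sigma_k\le2R$, and*
$$\theta_k^{-1}=R-(R-1)\omega_k+O(\varepsilon),\quad\sigma_k\doteq\theta_kr_k,\quad r_{k+1}\doteq r_k+1-\sigma_k,\quad m_{k+1}\doteq m_k+\eta_k-\sigma_k\omega_k, \tag{3.5}$$
$$\mu_{k+1}=\lambda^{k+1}(R-1)+\sum_{i\le k}\lambda^{k+1-i}\sigma_i\omega_i+O(\varepsilon), \tag{3.6}$$
$$U_k\doteq Z_k+1-\eta_k,\qquad X_k\doteq Y_k+U_k+Z_k,\qquad Y_{k+1}=X_k-\sigma_k(U_k+Z_{k+1}), \tag{3.7}$$
$$V_{k+1}-V_k\doteq(\mu_k+\mu_{k+1})\sigma_k\omega_k-2\mu_k\eta_k, \tag{3.8}$$
$$\Big|\sqrt{N_{k+1}+\tfrac14}-\sqrt{V_{k+1}+(R-\tfrac12)^2}\Big|\le|\mu_{k+1}|, \tag{3.9}$$
$$t_k:=(E_k-E_{k+1})\|d_k\|^2=(1+O(\varepsilon))(2r_k-\sigma_k)\sigma_k(\omega_k+\kappa^{-1})>0, \tag{3.10}$$
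$$P_k=\sum_{j\le k}(2r_j-1)\eta_j-\sum_{j<k}(2r_j-\sigma_j)\sigma_j\omega_j+O(\varepsilon)(1+S_k). \tag{3.11}$$

*Proof.* Write $d_k=d_{k-1}+f_k+h_k/a_k$. Then
$$\|h_k\|\|f_k\|=\|g^k-h_k\|/\|g^k\|\le4\Lambda\|e_k\|.$$
By (3.4), replacing $d_{k-1}$ by $d_{k-1}+f_k$ changes a polynomial of degree at most two in $\|h_k\|d_{k-1}$, with coefficients bounded in terms of $R$ and $\bar\kappa$, only by an error of type $\doteq$. This applies to $r_k,m_k,Z_k,Y_k,V_k$, $\omega_{k-1}Y_k$ and $E_k\|d_{k-1}\|^2$. It therefore suffices to check the algebraic identities when $f_k=0$. Likewise, $(g^k,d_k)\doteq(h_k,d_k)\doteq r_k$.

Now (3.5) and (3.7) follow from (3.1), (3.2) and (A2). In particular,
$$r_{k+1}\doteq1+(1-\theta_k)r_k,\qquad-C\varepsilon\le1-\theta_k\le\lambda+C\varepsilon,\qquad r_0=1.$$
Induction gives the bounds on $r_k$ and $\sigma_k$, and shows that $d_k\neq0$. Also, (3.5) gives $\mu_{k+1}=\lambda(\mu_k+\sigma_k\omega_k)+O(\varepsilon)$, which proves (3.6).

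When $f_k=0$, we have $N_k=X_k-U_k$, and hence
$$N_{k+1}-N_k=(1-\sigma_k)(U_k+Z_{k+1})=(r_{k+1}-r_k)(r_k+r_{k+1}-1-m_k-\eta_k-m_{k+1}).$$
It follows that
$$V_{k+1}-V_k=\mu_{k+1}(m_k+\eta_k-m_{k+1})+\mu_k(m_k-\eta_k-m_{k+1}),$$
which is (3.8). At every index, the definitions and $Z^2\le Y$ give
$$V+(R-\tfrac12)^2=N+\tfrac14+2\mu(Z+\tfrac12)+\mu^2,\qquad(Z+\tfrac12)^2\le N+\tfrac14.$$
This proves (3.9).

Finally, $E_k-E_{k+1}=\tau_k(2(h_k,d_k)-\sigma_k)$ and $2r_k-\sigma_k\ge\frac12$, so (3.10) follows from (3.2). With $P_{-1}=t_{-1}=0$, we have
$$P_k\doteq P_{k-1}-t_{k-1}+(2r_k-1)E_k/a_k,\qquad t_k\doteq(2r_k-\sigma_k)\sigma_k\|d_k\|^2/b_k .$$
Sum these relations and use (3.2). The terms containing $\kappa^{-1}$ telescope, because
$$(2r_j-1)-(2r_j-\sigma_j)\sigma_j\doteq(r_{j+1}-1)^2-(r_j-1)^2.$$
This gives (3.11). ∎

Summing (3.5) and (3.8), and using (3.9) and (3.11), we obtain
$$P_k+|N_{k+1}|+m_{k+1}^2\le C(1+S_k),\qquad\sum_{j\le k}(\eta_j-\sigma_j\omega_j)=m_{k+1}+o(1)(1+S_k). \tag{3.12}$$

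### 3.3. Growth of $N_k$

We show next that the first term in (3.8) dominates the second after summation.

**Lemma 3.2.** *For $k\le n$,*
$$1+S_k\le C(1+W_k),\qquad V_{k+1}\ge W_k/C-o(1),\qquad N_{k+1}\ge(1+S_k)/C. \tag{3.13}$$
*Relations (3.15)–(3.19) below also hold for all $k\le n$.*

*Proof.* Let $c_0=\lambda/(4R^2)$ and
$$\Phi(W)=\sqrt{(R-\tfrac12)^2+c_0W/2}-\min\big\{R-1,\ \lambda(R-1)+2R^2\sqrt W\big\}.$$
This function is continuous, exceeds $\frac12$ on $[0,\infty)$, and grows like $\sqrt W$. So there is $\iota=\iota(R)>0$ with $\Phi(W)^2-\frac14\ge2\iota(1+W)$. We argue by induction on $k$, assuming
$$N_j\ge\max\{\iota,\sqrt\varepsilon\,S_{j-1}\}\qquad(1\le j\le k). \tag{3.14}$$

*Step 1: $\eta$ and $\omega$ are not large at nearby times.* Let $1\le j\le k$. Since $N_j=Y_j+Z_j\doteq X_j-U_j$ and $N_j\ge\iota$, the numbers $X_j,Y_j,N_j$ are comparable. Also $X_0=1+O(\varepsilon)$.

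By (3.7), $\sqrt{X_{j-1}}\le\sqrt{Y_j}+2R$, and thus $a_{j-1}/a_j=X_{j-1}/Y_j\le C$. Taking primed components in (3.1) gives
$$\eta_j\le C\Big(\eta_{j-1}+\frac{\omega_{j-1}}{\kappa X_{j-1}}\Big)\le C(\eta_{j-1}+\varepsilon).$$
For $0\le i\le k$, (3.2) and (3.12) give $\kappa X_i\omega_i\eta_i\le CP_i\le C(1+S_i)$. Hence $\omega_i\eta_i\le C\sqrt\varepsilon$ by (3.14). Using also $\eta_0\le\varepsilon$, we conclude that for $0\le i\le j\le k$,
$$\eta_j\le\min\{1,C^{j+1}\varepsilon\},\qquad\omega_i\eta_j\le\sqrt{\omega_i\eta_j}\,(\omega_i+\eta_j)\le\min\{1,C^{j-i+1}\varepsilon^{1/4}\}(\omega_i+\eta_j).$$
By dominated convergence, $\sum_{l\ge0}\lambda^l\min\{1,C^{l+1}\varepsilon^{1/4}\}=o(1)$. Therefore (3.6) yields
$$\sum_{j\le k}\big(|\mu_j|+\omega_{j-1}+\omega_j\big)\eta_j=o(1)(1+S_k). \tag{3.15}$$

*Step 2: a second telescoping identity.* Let $D_j=2Z_j+1-\eta_j$. Then $D_j\doteq X_j-Y_j$ and $|D_j|\le C\sqrt{X_j}$. For $1\le j\le k$, (3.1) gives
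$$\omega_jX_j-\omega_{j-1}Y_j\doteq(LHh_j,d_j+d_{j-1})/\kappa .$$
Estimating the right-hand side by (3.2), we get
$$(\omega_j-\omega_{j-1})(X_j+Y_j)+(\omega_j+\omega_{j-1})D_j\doteq O\big(\sqrt{\varepsilon X_j}\big)(\eta_j+\omega_j+\omega_{j-1}). \tag{3.16}$$
Multiply by $D_j/(X_j+Y_j)$ and sum by parts, using
$$D_{j+1}-D_j\doteq2(1-\sigma_j+\sigma_j\omega_j)-\eta_j-\eta_{j+1}.$$
With $B_j=D_j^2/(X_j+Y_j)$, and in view of (3.15), the result is
$$\sum_{j=1}^kB_j(\omega_j+\omega_{j-1})=2\sum_{j<k}(1-\sigma_j+\sigma_j\omega_j)\omega_j+D_0\omega_0-D_k\omega_k+o(1)(1+S_k). \tag{3.17}$$
To evaluate $B_j$, use $D_j\doteq U_j+Z_j$, the identity $(U+Z)^2=2U^2+2Z^2-(U-Z)^2$, and (3.3), (3.7). For some $\bar\omega_j$ between $\omega_{j-1}$ and $\omega_j$,
$$B_j=2(1-\eta_j)(1-\bar\omega_j)-\frac{(1-\eta_j)^2}{2N_j+1-\eta_j}+o(1). \tag{3.18}$$
In particular, $B_j\ge1-2(\eta_j+\omega_j+\omega_{j-1})-o(1)$. For $k\ge1$, the left-hand side of (3.17) is therefore at least $\sum_{j\le k}\omega_j-8W_k-o(1)(1+S_k)$.

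On the right-hand side, $1-\sigma_j\doteq\mu_j-\mu_{j+1}$. By (3.6) and Young's convolution inequality, the sum is at most $C(W_k+\sqrt{W_k})+o(1)S_k$. The boundary terms are at most $C\sqrt{(1+S_k)W_k}$. Since $W_k\le S_k$, we obtain
$$\sum_{j\le k}\omega_j\le C\sqrt{(1+S_k)W_k}+o(1)(1+S_k). \tag{3.19}$$
This is trivial for $k=0$. Together with (3.12), it proves $1+S_k\le C(1+W_k)$.

*Step 3: closing the induction.* By (3.6), $(\mu_j+\mu_{j+1})\sigma_j\omega_j\ge c_0\omega_j^2-C\varepsilon\omega_j$. Hence (3.8) and (3.15) give
$$V_{k+1}\ge c_0W_k-o(1)(1+S_k)\ge\tfrac12c_0W_k-o(1).$$
By Lemma 3.1, $|\mu_{k+1}|$ is at most the minimum occurring in $\Phi(W_k)$, plus $o(1)$. So (3.9) gives $\sqrt{N_{k+1}+1/4}\ge\Phi(W_k)-o(1)$, and
$$N_{k+1}\ge\iota(1+W_k)\ge(1+S_k)/C.$$
For small $\varepsilon$, this proves (3.13) and extends (3.14) to $k+1$. ∎

### 3.4. Computation of the Rate

Let $k_0$ and $k_1$ be the first indices with $S_k\ge\varepsilon^{-2}$ and $S_k\ge\varepsilon^{-3}$, respectively.

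**Lemma 3.3.** *For $k_0\le k\le n$, we have $\eta_k+\omega_k\ge1/(C\sqrt\kappa)$. For $k_1\le k\le n$, the sums $F_k=\sum_{j=k_0}^{k-1}t_j$ satisfy*
$$F_k=\Big(\frac{2R+1}6+o(1)\Big)S_k,\qquad\log\frac{E_{k_1}}{E_k}=(2\gamma+o(1))\log\frac{F_k}{F_{k_1}}. \tag{3.20}$$

*Proof.* Let $k\ge k_0$, so that $X_k\ge\varepsilon^{-2}/C$. If $\eta_k+\omega_k\le\frac12$, then (3.3) gives
$$|(Lh_k,d_k)|\ge|U_k|-2R\ge\sqrt{X_k}/2.$$
Since $(Lh_k,d_k)^2\le C\kappa X_k\eta_k\omega_k$, the first claim follows.

The sum $S_j$ increases by at most $2$ per step. Hence $X_j\ge\varepsilon^{-2}/C$ for $k-\varepsilon^{-1}\le j\le k$, and (3.16) gives $\omega_j-\omega_{j-1}=O(\varepsilon)$ on this range. By (3.5), on the same range,
$$r_j-\theta_j^{-1}=(1-\theta_{j-1})(r_{j-1}-\theta_{j-1}^{-1})+O(\varepsilon).$$
This recursion is a uniform contraction, so $r_k=\theta_k^{-1}+O(\varepsilon)$. Consequently, for $k\geq k_0$,
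$$r_k=R-(R-1)\omega_k+o(1),\qquad\sigma_k=1+o(1),\qquad B_k=2(1-\eta_k)(1-\omega_k)+o(1).$$
Since $\kappa^{-1}=o(1)(\eta_k+\omega_k)$, (3.10) becomes
$$t_k=\big(2R-1-2(R-1)\omega_k\big)\omega_k+o(1)(\eta_k+\omega_k).$$

Now let $k\ge k_1$. In (3.11), (3.12) and (3.17), the indices $j\le k_0$ and the boundary terms contribute $o(1)S_k$. By (3.12), both $\sum_{j\le k}\eta_j$ and $\sum_{j\le k}\omega_j$ equal $(\frac12+o(1))S_k$. By (3.15), identity (3.17) reduces to
$$4\sum_{j\le k}\omega_j-4W_k=2W_k+o(1)S_k.$$
Thus $W_k=(\frac13+o(1))S_k$. Substituting into the formula for $t_j$ and into (3.11), we find
$$F_k=\Big(\frac{2R+1}6+o(1)\Big)S_k,\qquad P_k=\Big(\frac{2(R-1)}3+o(1)\Big)S_k.$$
Therefore $F_k/P_k=2\gamma+o(1)$. Since $0<t_k\le C$,
$$\log\frac{E_k}{E_{k+1}}=-\log\Big(1-\frac{t_k}{P_k}\Big)=(2\gamma+o(1))\log\frac{F_{k+1}}{F_k}.$$
Summation proves (3.20). ∎

It remains to show that the iteration reaches this regime. This is where the lower bound in (A3) is used.

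**Lemma 3.4.** *There is $K=K(R,\varepsilon,\bar\kappa,\underline\eta)$ such that $n\ge K$ implies $k_1\le K$.*

*Proof.* Suppose that $S_K<\varepsilon^{-3}$. Then some $k\in[K/2,K]$ satisfies $\eta_k+\omega_{k-1}\le2\varepsilon^{-3}/K$. At this index,
$$Y_k\le C\varepsilon^{-3},\qquad m_k^2\le C\kappa Y_k\eta_k\omega_{k-1},\qquad0\le Y_k-Z_k^2\le CY_k(\eta_k+\omega_{k-1}).$$
Moreover, $V_k=Y_k-Z_k^2+m_k^2-(2R-1)m_k$. For large $K$, we thus have $|m_k|+|V_k|+\eta_k\le\varepsilon$. By (3.13), $W_{k-1}=o(1)$ and $S_{k-1}\le C$. Then (3.19) and (3.12) give $S_{k-1}=o(1)$.

For all $j<k$, it follows from (3.5) that $m_{j+1}=o(1)$ and $\theta_j=1/R+o(1)$. Hence $U_j=r_j+o(1)$ and $Z_{j+1}=\lambda r_j+o(1)$. By (3.3),
$$\|h_{j+1}\|/\|h_j\|=(Y_{j+1}/X_j)^{1/2}=\lambda+o(1).$$
Put $\varphi_j=\|h_j'\|/\|h_j\|$ and $\chi_j=\|h_j\|\|d_j'\|$, with $\chi_{-1}=0$. Since $\tau_j=\sigma_ja_j/(\kappa X_j)$, (3.1) gives
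$$\chi_j\le(\lambda+o(1))\chi_{j-1}+\varphi_j+4\delta,\qquad\varphi_{j+1}\ge\frac{\varphi_j-C\varepsilon\chi_j}{\lambda+o(1)}.$$
For small $\delta$, we have $\varphi_0\ge\underline\eta^{1/2}\ge4\delta$. As long as $\varphi_j$ increases, the first inequality gives $\chi_j\le C\varphi_j$, and then the second gives $\varphi_{j+1}\ge\lambda^{-1/2}\varphi_j$. By induction,
$$1\ge\varphi_k\ge\lambda^{-K/4}\underline\eta^{1/2},$$
which is false for large $K$. ∎

The four lemmas now give the rate.

**Theorem 3.5.** *Let $R>1$ and $\zeta>0$, and let $\varepsilon$ be sufficiently small in terms of $R$ and $\zeta$. Assume (A1)–(A3), and assume that $R<5/2$ or $\Lambda=0$. If $\|u^0-u\|$ is sufficiently small in terms of $R,\varepsilon,\bar\kappa,\underline\eta,\varrho,\Lambda$, then (1.3) never terminates, and for some $M$,*
$$M^{-1}k^{-\gamma-\zeta}\le\|u^k-u\|\le Mk^{-\gamma+\zeta}\qquad(k\ge1).$$
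*Moreover, every step satisfies $(g^k,w^k)>0$ and*
$$J(u^{k+1})\le J(u^k)-(\tfrac12-\zeta)\hat\rho_k(g^k,w^k),\qquad|(g^{k+1},w^k)|\le(\lambda+\zeta)(g^k,w^k). \tag{3.21}$$

*Proof.* The iteration is regular up to $0$. Suppose that it is regular up to $n$. We verify the three conditions in (3.4) for $n+1$.

First, $N_{n+1}>0$ implies $e_{n+1}\ne0$. Since $E_k$ decreases, $\|e_{n+1}\|\le2\sqrt{\bar\kappa}\|e_0\|\le\varrho$.

Second, the middle expression in (3.4) is at most $C(\bar\kappa)\Lambda\sqrt{E_n(1+P_n)}$. There is nothing to prove if $\Lambda=0$. Otherwise $R<5/2$, so $2\gamma>1$, and (3.20) gives $E_nF_n\le E_{k_1}F_{k_1}$ when $n\ge k_1$. With (3.12), this shows that $E_n(1+P_n)\le C\varepsilon^{-3}E_0$, a bound which also holds when $n<k_1$. The second condition follows for small $\|e_0\|$.

Third, Lemmas 3.3 and 3.4 give $n+1\le K+1+C\sqrt{\bar\kappa}\,S_n$. As $K$ does not depend on $\delta$, the last condition holds if $\delta$ was chosen small enough.

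Thus the iteration is regular for all $n$. By Lemmas 3.3 and 3.4, $F_k/k$ stays between two positive constants for large $k$. The error bounds follow from (3.20).

Finally, for $0\le t\le1$, (A2) and (3.4) give
$$(DJ(u^k-t\tau_kd_k),d_k)\doteq r_k(1-t\theta_k).$$
Since $1/R-o(1)\le\theta_k\le1+o(1)$, integration in $t$ and evaluation at $t=1$ prove (3.21). ∎

**Remark 3.6.** The phenomenon already occurs with two unknowns. For
$$J(v)=\tfrac12(v_1^2+v_2^2)+\tfrac a2\big((\cos v_2-c)^2+\sin^2v_2\big),$$
the Hessian at the minimizer $0$ is $\operatorname{diag}(1,1+ac)$, and linearizing the residual gives $G_v=\operatorname{diag}(1,1+a)$. Assumptions (A1) and (A2) hold with $R=1/c$ when $a$ is large.

## 4. Application to (BCP)

We now combine the results of Sections 2 and 3.

**Theorem 4.1.** *Let $2/5<c<1$, $\gamma=\frac{2+c}{8(1-c)}$ and $\zeta>0$. There is $\alpha_*=\alpha_*(c,\zeta)>0$ with the following property. Let $0<\alpha\le\alpha_*$ and $\alpha T\ge1/\alpha_*$, and let $s\ne0$ be sufficiently small in terms of $c,\zeta,\alpha,T$. Then:*

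1. *Problem (BCP) has a unique solution $u$, and $J(v)\ge J(u)+\frac18\|v-u\|^2$ for all $v\in\mathcal U$.*
2. *The iteration (1.3) from $u^0=0$ never terminates and satisfies (1.4).*
3. *Every step satisfies the strong Wolfe inequalities (3.21) with $\lambda=1-c$.*

*Proof.* The first assertion is Lemma 2.2, with $u=u_s$. For the others, we apply Theorem 3.5 in $\mathcal V$, with $\mathcal D=\mathcal V_6$, with $R=1/c<5/2$, and with $H$ the Hessian at $u_s$. The two formulas for $\gamma$ agree. Let $\varepsilon$ be as required by that theorem.

By Lemma 2.3 and the min-max principle, $H_0|_{\mathcal V}$ has a simple eigenvalue
$$\kappa_0=1+c\,\alpha T|\ell|_2^2+O(\alpha),$$
and the rest of its spectrum is within $C\alpha$ of $1$. The same lemma gives
$$\big|G_v(w)-R(H_0w,w)+(R-1)\|w\|^2\big|\le C\alpha\|w\|^2\qquad(\|v\|\le2\varrho).$$
Choose $\alpha_*$ so that $C\alpha\le\varepsilon/2$ and $\kappa_0\ge2/\varepsilon$. By Lemmas 2.1 and 2.2, (A1) and (A2) hold for all small $s$, with $\bar\kappa=2\kappa_0$ and with $\varrho,\Lambda$ independent of $s$.

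At $u^0=0$, the state is $\psi_1$ and the adjoint state is $\alpha((1-c)\psi_1-s\psi_2)$. Hence $g^0=-\alpha s\ell$, and (2.6) gives $h_0=-\alpha s\ell+O(s^2)$. As $s\to0$, the quantity in (A3) therefore tends to
$$\eta_*=1-\frac{(H_0\ell,\ell)}{\kappa_0\|\ell\|^2}.$$
Lemma 2.3 gives $\eta_*\le C\alpha/\kappa_0<\varepsilon$, and Lemma 2.4 gives $\eta_*>0$. Thus (A3) holds for small $s\neq0$, with $\underline\eta=\eta_*/2$.

The smallness threshold in Theorem 3.5 is now independent of $s$, while $\|u^0-u_s\|=O(|s|)$. The theorem applies when $s$ is small enough. ∎

**Remark 4.2.** The exponent $\gamma$ takes every value in $(1/2,\infty)$. Since $\|g^k\|$ is comparable to $\|u^k-u\|$, the stopping test $\|g^k\|^2\le tol\,\|g^0\|^2$ of [6] needs at least a constant times $tol^{-1/(2\gamma+2\zeta)}$ iterations. This power approaches $tol^{-1}$ as $c\downarrow2/5$ and $\zeta\downarrow0$.

**Remark 4.3.** Testing $\hat\rho_k$ against the strong Wolfe conditions does not prevent the slowdown. For any Wolfe parameters $0<c_1<1/2$ and $c_2>c_1$, every step passes the test if $c$ is close to $1$ and $\zeta$ is small.

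**Remark 4.4.** Restarting does restore a linear rate in these examples. Suppose that $w^k$ is reset to $g^k$ every $m$ iterations, and that $s$ is also small in terms of $m$. The proof of Lemma 3.1 does not use (A3). Within each cycle, it gives $P_k\le P_{k-1}+C$, hence $P_k\le Cm$, and also $t_k\ge1/(C\kappa)$. The first two conditions in (3.4) then persist unless $u$ is reached, and
$$E_{k+1}\le\Big(1-\frac1{C\kappa m}\Big)E_k .$$

## 5. Conclusion and Outlook

We showed that the undiscretized and unrestarted nested CG method of [6] has no general linear convergence theorem. This remains so for smooth data, a unique optimal control with global quadratic growth, and a starting point arbitrarily close to it. In our examples the error decays algebraically, with an exponent as close as desired to $(2+c)/(8(1-c))$, and periodic restarts remove the effect. These findings do not conflict with the experiments in [6], which use other data and a fixed tolerance.

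Three questions remain open. Our examples use a symmetry that exact arithmetic preserves, and we have not treated perturbations that break it or the fully discrete scheme. For (BCP), we need $c>2/5$ to control the nonlinear terms, although Theorem 3.5 reaches every $\gamma>1/4$ when the functional is quadratic. Finally, we do not know whether other problems with a nondegenerate minimizer lead to exponents below $1/4$.
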